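\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\fh}{\hat{f}_n}
\newcommand{\ph}{\hat{\phi}_n}
\newcommand{\Ph}{\hat{P}_n}
\newcommand{\hull}{\mathcal{C}_n}

\title{The log-concave maximum likelihood estimator is consistent in R\'enyi divergence up to order $2d/(d-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-concave maximum likelihood estimator is known to converge in exponentially weighted norms. We ask what happens when the weight is a negative power of the true density, as it is in the chi-squared and R\'enyi divergences. For $d\geq2$, we prove that the estimator is consistent in the R\'enyi divergence of order $\alpha$ at every log-concave density on $\R^d$ if and only if $\alpha\leq2d/(d-1)$. In chi-squared divergence it attains, with no tail or smoothness conditions, the rates known for squared Hellinger distance. For each $\alpha>2$ we determine the worst-case polynomial order of the error. On the real line, consistency holds at every finite order if the model is correct, but can fail at every order greater than one if it is misspecified.
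\end{abstract}

\section{Introduction}

The maximum likelihood estimator $\fh$ of a log-concave density $f_0$ was studied on the line by \citet{Walther2002} and \citet{DR2009}, and on $\R^d$ by \citet{CSS2010}. Although it involves no regularisation, it converges in strong senses. \citet{CS2010} proved that $\int e^{a\|x\|}|\fh-f_0|\rightarrow0$ almost surely whenever $a$ is less than the exponential decay rate of $f_0$. They obtained the same conclusion for misspecified models, with the Kullback--Leibler projection $f^*$ of $f_0$ as the limit. Extensions are due to \citet{SHD2011} and \citet{DSS2011}.

Much is now known about rates. Writing $d_H$ for Hellinger distance, \citet{KS2016} and \citet{KDR2019} showed that, uniformly over log-concave $f_0$,
\begin{equation}
\label{Eq:Hell}
\mathbb{E}\,d_H^2(\fh,f_0)=\begin{cases}O(n^{-4/5})&\text{if }d=1,\\ O(n^{-2/(d+1)}\log n)&\text{if }d\geq2,\end{cases}
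\end{equation}
and that these powers of $n$ are minimax optimal. Bounds on $\int\fh\log(\fh/f_0)$ appear in \citet{KGS2018} and \citet{FGKS2021}, and rates under misspecification in \citet{BS2021}. The work closest to ours is that of \citet{RD2024} on univariate tails. For Gaussian data, for instance, they show that $\fh\leq\{1+o_p(1)\}f_0$ up to points whose tail probability is of larger order than $n^{-1}\log n$.

The weights of \citet{CS2010} are limited by the decay of $f_0$, which suggests using $f_0$ itself to do the weighting. For $\alpha>1$, let
\[
I_\alpha(f,g)=\int f^\alpha g^{1-\alpha}-1 .
\]
Then $I_2(f,g)=\int(f-g)^2/g$ is the chi-squared divergence, and $(\alpha-1)^{-1}\log(1+I_\alpha)$ is the R\'enyi divergence of order $\alpha$. For which $\alpha$ does $I_\alpha(\fh,f_0)$ tend to zero? (With the arguments reversed it is always infinite.) Exponentially weighted convergence holds for any weakly convergent sequence of log-concave densities with a limiting density. No such principle is available here: a Gaussian density is a limit of log-concave densities with exponential tails, all of which have $I_\alpha=\infty$. The answer must therefore depend on how maximum likelihood treats the most extreme observations. We are not aware of earlier work on this question.

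Our main result (Theorem~\ref{Thm:Main}) implies that, for $d\geq2$,
\[
I_\alpha(\fh,f_0)\stackrel{p}{\rightarrow}0\ \text{ for every log-concave }f_0
\quad\Longleftrightarrow\quad\alpha\leq\frac{2d}{d-1}.
\]
The convergence is uniform in $f_0$, and the rates in~\eqref{Eq:Hell} hold in probability for the chi-squared divergence. Informally, about $n^{(d-1)/(d+1)}$ observations can lie in a boundary layer too thin for the estimator to resolve. At one of them $\fh/f_0$ can be about as large as their number, and this happens on a set of fitted mass about $1/n$. The threshold solves $(\alpha-1)(d-1)/(d+1)=1$.

Section~\ref{Sec:Geometry} constructs a deterministic function from the geometry of $f_0$ and bounds its upper tail. Section~\ref{Sec:Main} shows that this function is an envelope for $\fh/f_0$, deduces the main theorem, and treats misspecification. Three technical lemmas are proved in the Appendix.

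\section{Geometry of log-concave densities}
\label{Sec:Geometry}

Throughout, $\mu$ is Lebesgue measure and $B_t$ is the closed ball of radius $t$ about the origin. Positive constants $c,C$ may change from line to line and, unless we say otherwise, depend only on the dimension. A density is \emph{isotropic} if it has mean zero and identity covariance. Every isotropic log-concave density $F$ satisfies
\begin{equation}
\label{Eq:Iso}
c\one_{B_c}(x)\leq F(x)\leq Ce^{-c\|x\|};
\end{equation}
see \citet[Theorem~5.14]{LV2007} and \citet{KS2016}. We need the following form of polyhedral approximation, which is proved in the Appendix. Related approximations were used to study $\fh$ by \citet{CDSS2018}.

\begin{lemma}
\label{Lemma:Poly}
Let $F$ be a log-concave function on $\R^m$, let $A$ be convex with $0<\int_AF<\infty$, and let $\delta\in(0,1]$. There exist $A^-\subseteq A\subseteq A^+$, each an intersection of at most $C\delta^{-(m-1)}$ closed halfspaces, with $\int_{A^+\setminus A^-}F\leq\delta\int_AF$.
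\end{lemma}

Let $f_0=e^{\phi_0}$ be a log-concave density on $\R^d$ with distribution $P_0$. Let $O$ be the interior of its support, and take $f_0=0$ off $O$. Given a convex set $U\subseteq O$ of positive measure and $b\in(-\infty,\infty]$, apply Lemma~\ref{Lemma:Poly} to $\{(x,t):t\leq\phi_0(x)\}$ with $F(x,t)=e^t\one_{\{x\in U,\,t\leq b\}}$. Vertical halfspaces contain $O\times\R$ and can be discarded. We obtain at most $C\delta^{-d}$ affine functions $\ell_j\geq\phi_0$ such that $\chi=\min_j\ell_j$ satisfies
\begin{equation}
\label{Eq:Chi}
\int_U(e^{\chi\wedge b}-e^{\phi_0\wedge b})\leq\delta\int_Ue^{\phi_0\wedge b}.
\end{equation}

The \emph{halfspace depth} $q(x)$ is the least $P_0$-probability of a closed halfspace containing $x$. For $z\in O$, we also use a functional version of the Macbeath region, namely the symmetric convex set
\[
N(z)=\{v:\phi_0(z+v)\wedge\phi_0(z-v)\geq\phi_0(z)-1\}.
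\]

Suppose now that $f_0$ is isotropic. The function $q$ is continuous and quasi-concave, vanishes off $O$ and at infinity, and is at least $c$ on $B_c$. Hence for $r>0$ below a constant depending only on $d$, the set $\Delta_r=\{q\geq r\}$ is compact and convex, $B_c\subseteq\Delta_r\subseteq O$, and $q=r<q(0)$ on its boundary. For $x\in O\setminus\Delta_r$, put $\theta=x/\|x\|$ and write $x=z+s\theta$, where $z$ is the point at which the segment $[0,x]$ leaves $\Delta_r$. Let $w=\sup\{t\geq0:\phi_0(z+t\theta)\geq\phi_0(z)-1\}$, and define
\begin{equation}
\label{Eq:Gamma}
\Gamma_r(x)=\begin{cases}\min(1,w/s)\,f_0(z)/f_0(x)&\text{if }s\leq\|z\|,\\ r/f_0(x)&\text{if }s>\|z\|.\end{cases}
\end{equation}
Set $\Gamma_r=0$ elsewhere.

\begin{prop}
\label{Prop:Geom}
With this notation:
\begin{enumerate}
\item[(a)] $cf_0(z)\mu(N(z))\leq q(z)\leq Cf_0(z)\mu(N(z))$ for all $z\in O$.
\item[(b)] $P_0(\Delta_r^c)\leq Cr^{2/(d+1)}$.
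\item[(c)] For $e\leq t\leq1/r$,
\[
P_0(\Gamma_r>t)\leq\begin{cases}Cr\log(1/r)/t&\text{if }d=1,\\ Cr^{2/(d+1)}/(t\log t)&\text{if }d\geq2.\end{cases}
\]
\end{enumerate}
\end{prop}

For uniform distributions, (a) and (b) are classical \citep{BL1988}. The factor $1/\log t$ in (c) is what will give consistency at the critical order.

\begin{proof}
(a) A halfspace containing $z$ contains at least half of $z+N(z)$, which gives the lower bound. For the upper bound we use affine invariance and take $z=0$. Integrable log-concave functions decay exponentially, so $\{\lambda:\int e^{\lambda^\top x}f_0(x)\,dx<\infty\}$ is open. The exponential family generated by $f_0$ is therefore regular, and its mean ranges over $O$ \citep[Theorem~9.2]{BN1978}. Choose a member $F$ with mean zero, and coordinates in which $F$ is isotropic. Then
\[
f_0(x)=f_0(0)e^{-\lambda^\top x}F(x)/F(0).
\]
By~\eqref{Eq:Iso}, $q(0)\leq P_0(\lambda^\top x\geq0)\leq Cf_0(0)/(1+\|\lambda\|)$. The concave function $\log F$ is bounded on $B_c$, so it is $C$-Lipschitz on a smaller ball. Thus $N(0)$ contains $\{v\in B_c:|\lambda^\top v|\leq1/2\}$, whose volume is at least $c/(1+\|\lambda\|)$.

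(b) This is immediate for $d=1$, so let $d\geq2$. The assertion holds for the uniform distribution on any convex body $K$ \citep{BL1988,Barany2008}. Combined with (a), this says that
\[
\mu\bigl(\{x\in K:\mu(K\cap(2x-K))\leq v\}\bigr)\leq C\mu(K)^{(d-1)/(d+1)}v^{2/(d+1)}.
\]
Put $K_0=\emptyset$ and $K_j=\{\phi_0\geq\sup\phi_0-j\}$ for $j\geq1$, so that $\mu(K_j)\leq Cj^d$. If $x\in K_j\setminus K_{j-1}$ and $x\pm u\in K_{j+1}$, then $u/2\in N(x)$. For such $x$, part (a) shows that $q(x)<r$ implies $\mu(K_{j+1}\cap(2x-K_{j+1}))\leq Ce^jr$. Hence
\[
P_0(\Delta_r^c)\leq C\sum_{j\geq1}e^{-j}j^d(e^jr)^{2/(d+1)}\leq Cr^{2/(d+1)}.
\]

(c) By~\eqref{Eq:Iso}, the points with $s>\|z\|$ contribute at most
\[
\int\min(r/t,Ce^{-c\|x\|})\,dx\leq C(r/t)\log^d(1/r).
\]
For the other points, fix $\theta$, and with it $z$ and $w$. If $s\leq\|z\|$ and $\Gamma_r(z+s\theta)>t$, then $f_0(z+s\theta)<f_0(z)/t$. By concavity, $\phi_0$ decreases at rate at least $s^{-1}\log t$ along the rest of the ray, so
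\[
\int_s^\infty f_0(z+u\theta)\,du\leq\frac{f_0(z)w}{st}\cdot\frac{s}{\log t}\leq\frac{e}{t\log t}\int_0^\infty f_0(z+u\theta)\,du.
\]
Let $s$ decrease to the infimum of such values and integrate over $\theta$. The polar Jacobian is at most $(2\|z\|)^{d-1}$ at the points under consideration, and at least $\|z\|^{d-1}$ everywhere beyond $z$. These points therefore contribute at most $CP_0(\Delta_r^c)/(t\log t)$. Now use (b), noting that $r\log^{d+1}(1/r)\leq Cr^{2/(d+1)}$ when $d\geq2$.
\end{proof}

\section{R\'enyi convergence of the log-concave maximum likelihood estimator}
\label{Sec:Main}

Let $X_1,X_2,\ldots$ be independent with density $f_0$. Write $P_n$ for the empirical distribution of the first $n\geq d+1$ observations, $\hull$ for their convex hull, and $\Ph$ for the distribution with density $\fh=e^{\ph}$. We abbreviate $\int g\,dP$ to $Pg$. The function $\ph$ is continuous and piecewise affine on $\hull$, equals $-\infty$ elsewhere, and maximises
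\[
L(\psi)=P_n\psi-\int e^\psi
\]
over concave $\psi$ \citep{CSS2010,DSS2011}. Differentiating $L((1-t)\ph+t\psi)$ at $t=0$ shows, as in \citet[Remark~2.3]{DSS2011}, that
\begin{equation}
\label{Eq:Var}
P_n(\psi-\ph)\leq\Ph(\psi-\ph)
\end{equation}
whenever $\psi$ is concave and finite on $\hull$. With $\psi=\phi_0$, this is the Kullback--Leibler bound used by \citet{KGS2018}. Replacing $\psi$ by $\psi\wedge\ph$ gives a one-sided version,
\begin{equation}
\label{Eq:Trunc}
\Ph(\ph-\psi)_+\leq P_n(\ph-\psi)_+ .
\end{equation}

Until Proposition~\ref{Prop:Mis}, $f_0$ is log-concave. By affine equivariance we may take it to be isotropic. For $2^j\leq n<2^{j+1}$ let $\rho=j2^{-j}$, so that $\rho$ has order $n^{-1}\log n$. The next lemma, proved in the Appendix, collects the empirical bounds we need.

\begin{lemma}
\label{Lemma:Event}
For $n\geq C$, there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which the following hold for all $\delta\in(0,1]$.
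\begin{enumerate}
\item[(a)] $|P_n(A)-P_0(A)|\leq\delta P_0(A)+C\delta^{-d}\rho$ for every convex set $A$.
\item[(b)] $P_ng_+\leq(1+\delta)P_0(e^{g_+}-1)+C\delta^{-d}\rho$ for every concave $g\leq9\log n$ with $P_0(g>0)>0$.
\item[(c)] $\ph\leq C$ and $\ph-\phi_0\leq9\log n$ on $\hull$.
\end{enumerate}
\end{lemma}

We first compare each of $\ph$ and $\phi_0$ with the affine majorants of the other. Part~(c) below is the main step. Like the univariate arguments of \citet{DR2009}, it perturbs the estimator locally, but we must also control how far the perturbation spreads.

\begin{lemma}
\label{Lemma:Caps}
On $\Omega_n$:
\begin{enumerate}
\item[(a)] For every affine $\ell\geq\phi_0$ and $\delta\in(0,1]$,
\[
\Ph(\ph-\ell-\delta)_+\leq P_n(\ph-\ell-\delta)_+\leq C\delta^{-d-1}\rho.
\]
\item[(b)] $\Ph(H)\leq C\{P_0(H)+\rho\}$ for every halfspace $H$.
\item[(c)] $P_0(\phi_0\geq\ell+1)\leq C\rho$ for every affine $\ell\geq\ph$.
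\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality is~\eqref{Eq:Trunc}. Let $g=\ph-\ell-\delta$, which we may assume is positive somewhere. Since $f_0e^g\leq e^{-\delta}\fh$,
\[
P_0(e^{g_+}-1)\leq P_0(g_+e^g)\leq e^{-\delta}\Ph g_+\leq e^{-\delta}P_ng_+ .
\]
Apply Lemma~\ref{Lemma:Event}(b) with $\delta/4$, and use $(1+\delta/4)e^{-\delta}\leq1-\delta/2$.

(b) We may assume $P_0(H)>0$. Take $U=H\cap O$, $b=\infty$ and $\delta=1$ in~\eqref{Eq:Chi}. Then $\Ph(H)\leq2e^2P_0(H)+\sum_j\Ph(\ph>\ell_j+2)$, and (a) bounds the sum by $C\rho$.

(c) For $\epsilon\in(0,1]$, let
\[
m(\epsilon)=\sup\{P_0(\phi_0\geq\ell+\epsilon):\ell\text{ affine},\ \ell\geq\ph\}.
\]
We claim that there is $\nu=\nu(d)>0$ such that, whenever $m(\epsilon)>0$,
\begin{equation}
\label{Eq:Claim}
m(\epsilon)\leq C(\kappa/\epsilon)^\nu\rho,\qquad\text{where }\kappa=m(\epsilon/12)/m(\epsilon)\geq1.
\end{equation}
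This suffices. Indeed, $M=\sup_\epsilon\epsilon^\nu m(\epsilon)$ is at most one. If $M>0$, choose $\epsilon$ with $\epsilon^\nu m(\epsilon)\geq M/2$. Then $\kappa\leq2\cdot12^\nu$, and~\eqref{Eq:Claim} gives $m(1)\leq M\leq C\rho$.

\emph{Step 1: a competitor to $\ph$.} Choose an affine $\ell\geq\ph$ for which the convex set $\{\phi_0\geq\ell+\epsilon\}$ has probability at least $m(\epsilon)/2$. Change coordinates so that $P_0$ conditioned on this set is isotropic, and then dilate by $C/\epsilon$. This does not affect Lemma~\ref{Lemma:Event}(a) or part (a) above. Writing $a=\phi_0(0)$, we obtain from~\eqref{Eq:Iso} and concavity that
\begin{equation}
\label{Eq:Norm}
e^a\geq c\epsilon^dm(\epsilon),\qquad|\phi_0-a|\leq\frac{\epsilon}{10}\ \text{ and }\ \ph\leq a-\frac{9\epsilon}{10}\ \text{ on }B_2.
\end{equation}
Let $\Lambda=C_0\kappa\epsilon^{-d}$, where $C_0=C_0(d)$ is large compared with the other constants in this proof. Put
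\[
\delta=\Lambda^{-3d-9},\qquad b=a+5\log\Lambda,\qquad U=O\cap B_{\Lambda^3},\qquad Z=e^b\mu(U),
\]
so that $\delta Z\leq Ce^a\Lambda^{-4}$. Take $\chi=\min_j\ell_j$ as in~\eqref{Eq:Chi}, whose right-hand side is at most $\delta Z$.

Let $\bar\phi=\ph\wedge(\chi+\delta)$. Let $\tilde\phi$ be the infimum of all affine majorants of $\bar\phi$ that are at least $a-\epsilon/2$ on $B_1$. Then $\bar\phi\leq\tilde\phi\leq\chi+\delta$, and $\tilde\phi=-\infty$ outside $\mathrm{conv}(\hull\cup B_1)\subseteq O$. By maximality of $\ph$ and part (a),
\begin{equation}
\label{Eq:Upper}
L(\tilde\phi)-L(\bar\phi)\leq L(\ph)-L(\bar\phi)\leq\sum_jP_n(\ph-\ell_j-\delta)_+\leq C\delta^{-2d-1}\rho.
\end{equation}

\emph{Step 2: localisation.} We show that
\begin{equation}
\label{Eq:Local}
\tilde\phi(y)>\bar\phi(y)\quad\Longrightarrow\quad\chi(y)+\delta\leq b-\|y\|/\Lambda^2.
\end{equation}
At such a point $\ph(y)=\bar\phi(y)$, so there is an affine $\ell\geq\ph$ with $\ell(y)<\tilde\phi(y)\leq\chi(y)+\delta$. By the definition of $\tilde\phi$, some $x\in B_1$ has $\ell(x)<a-\epsilon/2$. Consider the convex set and the log-concave function
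\[
Y=U\cap\{\chi\wedge b\geq\ell+\epsilon/6\},\qquad G=e^{(\chi\wedge b)-a+1}\one_Y.
\]
By~\eqref{Eq:Norm}, $G\geq1$ on the part of $x+B_1$ where $\ell\leq\ell(x)$. This part contains $x$ and a ball $B'\subseteq B_2$ of radius $1/2$. At each point of $Y$, either $\phi_0\geq(\chi\wedge b)-\epsilon/12\geq\ell+\epsilon/12$, or $e^{\chi\wedge b}\leq C\epsilon^{-1}(e^{\chi\wedge b}-e^{\phi_0\wedge b})$. Thus
\[
\int G\leq Ce^{-a}\{m(\epsilon/12)+\delta Z/\epsilon\}\leq\Lambda.
\]
Since $G\geq G(u)^{1/2}$ on $(u+B')/2$, we have $G(u)\leq C\Lambda^2$ for every $u$. The convex set $\{G\geq1/e\}$ contains $B'$ and has volume at most $e\Lambda$, so its diameter is at most $C\Lambda$. Concavity along rays from the centre of $B'$ now gives
\begin{equation}
\label{Eq:Decay}
\chi(u)\wedge b\leq a+\log(C\Lambda^2)-\|u\|/(C\Lambda)\qquad\text{for }u\in Y.
\end{equation}

The concave function $\chi-\ell$ is at least $2\epsilon/5$ at $x$ and at least $-\delta$ at $y$, so it is at least $\epsilon/6$ on the first half of $[x,y]$. Follow this segment from $x$, and stop at the first point $u$ that is either its midpoint or has norm $\Lambda^3$. Every point of $[x,u]$ with $\chi\leq b$ lies in $Y$. The right-hand side of~\eqref{Eq:Decay} is less than $b$, so $\chi(x)<b$, and by continuity $\chi<b$ on all of $[x,u]$. Hence~\eqref{Eq:Decay} bounds $\chi(u)$. Write $y=x+\lambda(u-x)$ with $\lambda\geq2$. As $\chi(x)\geq a-1$, concavity yields
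\[
\chi(y)\leq a-1+\lambda\{\log(C\Lambda^2)-\|u\|/(C\Lambda)\}.
\]
If $u$ is the midpoint, this is at most $a+C+4\log\Lambda-\|y\|/(C\Lambda)$. If $\|u\|=\Lambda^3$, it is at most $a-\|y\|/(C\Lambda)$. Both cases give~\eqref{Eq:Local}.

\emph{Step 3: the gain in likelihood.} Let $S_t=U\cap\{\bar\phi\leq t<\tilde\phi\}$ and $J=[a-\Lambda,b]$. By Fubini's theorem,
\begin{equation}
\label{Eq:Layers}
L(\tilde\phi)-L(\bar\phi)\geq\int_J\{P_n(S_t)-e^t\mu(S_t)\}\,dt-e^{a-\Lambda/2}.
\end{equation}
Here the last term bounds the contributions to $\int(e^{\tilde\phi}-e^{\bar\phi})$ from outside $U$ and from levels below $a-\Lambda$, by~\eqref{Eq:Local}.

Also by~\eqref{Eq:Local}, $S_t$ lies in $U\cap\{\chi\leq b\}$, which has probability at most $Z$. Partition the latter set into at most $C\delta^{-d}$ convex cells according to the first index $j$ with $\ell_j=\chi$. Within each cell, $S_t$ is the difference of two nested convex subsets of the cell. Lemma~\ref{Lemma:Event}(a) therefore gives
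\[
P_n(S_t)\geq P_0(S_t)-2\delta Z-C\delta^{-2d}\rho.
\]
Next,
\[
\int_J\int_{S_t}\{f_0(y)-e^{t-\delta}\}\,dy\,dt\geq c\epsilon^2e^a-\delta Z.
\]
To see this, note that the integrand is negative only where $\phi_0(y)<t-\delta<\chi(y)\wedge b$, so its negative part integrates to at most $\delta Z$ by~\eqref{Eq:Chi}. On the other hand, for $a-9\epsilon/10\leq t<a-\epsilon/2$ we have $B_1\subseteq S_t$, and the integrand is at least $c\epsilon e^a$ on $B_1$.

Replacing $e^{t-\delta}$ by $e^t$ costs at most another $\delta Z$. Since $J$ has length at most $2\Lambda$, comparison of~\eqref{Eq:Upper} and~\eqref{Eq:Layers} shows that
\[
c\epsilon^2e^a\leq e^{a-\Lambda/2}+Ce^a\Lambda^{-3}+C\Lambda\delta^{-2d-1}\rho.
\]
As $\Lambda\geq C_0/\epsilon$, the first two terms on the right can be absorbed on the left. The first inequality in~\eqref{Eq:Norm} then gives~\eqref{Eq:Claim}.
\end{proof}

We can now bound $\fh/f_0$ everywhere, including at the vertices of $\hull$.

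\begin{prop}
\label{Prop:Env}
There exist $C_1,C_2\geq1$, depending only on $d$, such that with $r=C_1\rho$ and $n\geq C$, we have on $\Omega_n$ that
\[
\fh\geq e^{-2}f_0\ \text{ on }\Delta_r,\qquad\fh\leq C_2f_0\max(1,\Gamma_r)\ \text{ on }\R^d.
\]
\end{prop}

\begin{proof}
Let $z\in\Delta_r$ and $N=N(z)$. Suppose that $\ph(y)<\phi_0(z)-2$ for some $y\in z+N/2$. Then some affine $\ell\geq\ph$ has $\ell(y)<\phi_0(z)-2$, and so $\phi_0\geq\ell+1$ on at least half of $y+N/2$. Proposition~\ref{Prop:Geom}(a) and Lemma~\ref{Lemma:Caps}(c) give $r\leq q(z)\leq C\rho$, which is false for large $C_1$. Hence
\begin{equation}
\label{Eq:Lower}
\fh\geq e^{-2}f_0(z)\quad\text{on }z+N/2.
\end{equation}
Let $H$ be a closed halfspace with $z$ on its boundary and $P_0(H)=q(z)$. By Lemma~\ref{Lemma:Caps}(b),
\begin{equation}
\label{Eq:Half}
\Ph(H)\leq Cq(z)\leq Cf_0(z)\mu(N).
\end{equation}
For $x\in H$, at least half of $(x+z)/2+N/4$ lies in $H$, and $\fh\geq e^{-1}\{\fh(x)f_0(z)\}^{1/2}$ on that set. It follows that $\fh(x)\leq Cf_0(z)$ for all $x\in H$. Taking $x=z$ proves the upper bound on $\Delta_r$.

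Now let $x=z+s\theta$ be as in~\eqref{Eq:Gamma}. Since $q(z)=r<q(0)$, we have $0\notin H$, so $H$ contains the ray beyond $z$. The convex hull of $x$ and $H\cap(z+N/2)$ lies in $H$, and $\fh\geq c\fh(x)$ on it. Chords of $N$ parallel to $\theta$ have length at most $2w$, so the projection of this hull along $\theta$ has $(d-1)$-dimensional volume at least $c\mu(N)/w$. The length of its chords parallel to $\theta$ is a concave function on the projection, with maximum at least $s$. The hull thus has volume at least $cs\mu(N)/w$, and~\eqref{Eq:Half} gives $\fh(x)\leq Cf_0(z)w/s$.

Finally, suppose $s>\|z\|$, so that $x/2\in H$. We have $\fh\geq c$ on $B_c$ by~\eqref{Eq:Lower}, and $\fh\leq C$ everywhere. Hence $\fh\geq c\fh(x)$ on $(x+B_c)/2$. At least half of this ball lies in $H$, so $\fh(x)\leq C\Ph(H)\leq Cr$.
\end{proof}

We come to the main result. Write
\[
\beta=\beta(\alpha,d)=\frac{2d-\alpha(d-1)}{d+1},
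\]
which equals $2/(d+1)$ at $\alpha=2$ and vanishes at $\alpha=2d/(d-1)$.

\begin{thm}
\label{Thm:Main}
\begin{enumerate}
\item[(a)] Let $\alpha\in(1,\infty)$. Uniformly over log-concave densities $f_0$ on $\R^d$,
\[
I_\alpha(\fh,f_0)=\begin{cases}
O_p(n^{-4/5})&\text{if }d=1,\\
O_p(n^{-2/(d+1)}\log n)&\text{if }d\geq2,\ \alpha\leq2,\\
O_p\bigl(n^{-\beta}(\log n)^{\beta-1}\bigr)&\text{if }d\geq2,\ \alpha>2.
\end{cases}
\]
For $d\geq2$, we also have $\sup_O\fh/f_0=O_p\bigl((n/\log n)^{(d-1)/(d+1)}\bigr)$.
\item[(b)] If $f_0$ is log-concave, $\alpha>1$ and $\beta>0$, then $I_\alpha(\fh,f_0)\rightarrow0$ almost surely.
\item[(c)] Let $d\geq2$. There are a continuous, compactly supported, spherically symmetric log-concave density $f_0$ and integers $n_1<n_2<\cdots$ such that, for every $\alpha>1$ and $\eta>0$,
\[
I_\alpha(\fh,f_0)\geq n^{-\beta-\eta}\qquad\text{and}\qquad\sup_O\fh/f_0\geq n^{(d-1)/(d+1)-\eta}
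\]
with probability tending to one along $n=n_k$.
\item[(d)] Let $d\geq2$ and $f_0(x)\propto(1-\|x\|^2)_+$. If $\alpha>d+1+2(d+3)/(d-1)$, then $I_\alpha(\fh,f_0)\rightarrow\infty$ in probability.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} At $\alpha=2d/(d-1)$, part (a) gives $I_\alpha=O_p(1/\log n)$, so (a) and (c) prove the equivalence stated in the Introduction. Part (d) shows that inconsistency also occurs at a familiar density, and along the full sequence. We have not determined whether convergence at the critical order is almost sure, and we do not claim that the logarithmic factors are sharp.

The threshold can be restated in terms of weighted total variation norms. If $1/p+1/\alpha=1$, then
\[
\sup\Bigl\{\int g\,|\fh-f_0|:\int|g|^pf_0\leq1\Bigr\}=\|\fh/f_0-1\|_{L_\alpha(P_0)}.
\]
For $\alpha\geq2$, the right-hand side lies between $(1+I_\alpha)^{1/\alpha}-1$ and a constant multiple of $I_\alpha^{1/\alpha}$. For $d\geq2$, the supremum therefore tends to zero in probability at every log-concave $f_0$ exactly when $p\geq2d/(d+1)$.

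\begin{proof}
Constants may now depend on $\alpha$. Let $R=\fh/f_0$ on $O$ and $\Psi(t)=t^\alpha-1-\alpha(t-1)\geq0$, so that $I_\alpha(\fh,f_0)=P_0\Psi(R)$.

(a) Taking $\psi=\phi_0+t$ in~\eqref{Eq:Trunc} gives
\begin{equation}
\label{Eq:Order}
\Ph(\log R-t)_+\leq P_n(\log R-t)_+\qquad\text{for all }t\in\R.
\end{equation}
Let $t_0=1+\log C_2$ and $G(u)=(\alpha-1)^2\int_{t_0}^\infty e^{(\alpha-1)t}(u-t)_+\,dt$. Then $G(u)\leq e^{(\alpha-1)u}\one_{\{u>t_0\}}$, while $G(u)\geq ce^{(\alpha-1)u}$ for $u\geq t_0+1$. Integrating~\eqref{Eq:Order} gives $\Ph G(\log R)\leq P_nG(\log R)$, and hence
\[
P_0\bigl(R^\alpha\one_{\{\log R>t_0+1\}}\bigr)\leq CP_n\bigl(R^{\alpha-1}\one_{\{R>eC_2\}}\bigr).
\]
We have $\Psi(t)\leq t^\alpha$ for $t\geq1$, and $\Psi(t)\leq C(t^{1/2}-1)^2$ for $0\leq t\leq e^{t_0+1}$. Proposition~\ref{Prop:Env} now shows that, on $\Omega_n$,
\begin{equation}
\label{Eq:Master}
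I_\alpha(\fh,f_0)\leq Cd_H^2(\fh,f_0)+CP_n\bigl(\Gamma_r^{\alpha-1}\one_{\{\Gamma_r>e\}}\bigr).
\end{equation}
The last term is an average of independent random variables.

For $1\leq K\leq(\log_2n)^2$, put $t_n=K\rho^{-(d-1)/(d+1)}$ if $d\geq2$, and $t_n=K\log^2(1/\rho)$ if $d=1$. For large $n$ we have $e\leq t_n\leq1/r$, and Proposition~\ref{Prop:Geom}(c) gives
\begin{equation}
\label{Eq:Max}
nP_0(\Gamma_r>t_n)\leq C/K.
\end{equation}
Integrating the same tail bound, we obtain
\begin{equation}
\label{Eq:Mean}
P_0\bigl(\Gamma_r^{\alpha-1}\one_{\{e<\Gamma_r\leq t_n\}}\bigr)\leq C\times\begin{cases}
\rho\,t_n^{\alpha-1}\log n&\text{if }d=1,\\
\rho^{2/(d+1)}\log\log n&\text{if }d\geq2,\ \alpha\leq2,\\
K^{\alpha-2}\rho^\beta/\log n&\text{if }d\geq2,\ \alpha>2.
\end{cases}
\end{equation}
Fix $K$ large. By~\eqref{Eq:Max}, truncation at $t_n$ leaves the average in~\eqref{Eq:Master} unchanged with probability at least $1-C/K$. Markov's inequality, \eqref{Eq:Mean} and~\eqref{Eq:Hell} give the stated rates. Taking $t=\max_i\log R(X_i)$ in~\eqref{Eq:Order} shows that $\sup_OR=\max_iR(X_i)$, so Proposition~\ref{Prop:Env} and~\eqref{Eq:Max} give the final assertion.

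(b) The function $\Gamma_r$ is the same for all $n\in[2^j,2^{j+1})$. Take $K=j^2$ on this block. By~\eqref{Eq:Max} and the Borel--Cantelli lemma, almost surely $\Omega_n$ holds and $\max_{i\leq2^{j+1}}\Gamma_r(X_i)\leq t_n$ for all large $n$. The average in~\eqref{Eq:Master} is then bounded throughout the block by
\[
2^{-j}\sum_{i\leq2^{j+1}}\Gamma_r(X_i)^{\alpha-1}\one_{\{e<\Gamma_r(X_i)\leq t_n\}}.
\]
When $\beta>0$, these variables have summable expectations by~\eqref{Eq:Mean}, so they tend to zero almost surely. So does $d_H(\fh,f_0)$, by \citet[Theorem~4]{CS2010}.

(c) Let $n_1=3$, and choose $n_k$ with $\prod_{j<k}n_j^3\leq(\log n_k)^{1/2}$. Put
\[
w_k=\frac{n_k^{-2/(d+1)}}{\log n_k},\qquad b_1=1,\qquad b_{k+1}=b_k+3w_k\log n_k,
\]
so that $b_k$ increases to a finite limit $b_\infty$. Let $V$ be continuous on $[0,b_\infty)$, vanish on $[0,1]$ and have slope $1/w_k$ on $[b_k,b_{k+1}]$, and set $V=\infty$ on $[b_\infty,\infty)$. Then $V$ is convex and tends to infinity at $b_\infty$. Thus $f_0(x)\propto e^{-V(\|x\|)}$ is a continuous log-concave density. Constants may depend on this fixed density.

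Write $n=n_k$, $b=b_k$ and $w=w_k$. On $B_b$ we have $f_0\geq c(\log n)^{-1/2}$. Let $h=C\{n^{-1}(\log n)^{3/2}\}^{2/(d+1)}$ with $C$ large. A cap of $B_b$ of height $h$ then has probability at least $r$, so $B_{b-h}\subseteq\Delta_r$. Also $b_{k+1}\leq b+h$, so $P_0(B_{b+h}^c)\leq Cn^{-3}$. By Proposition~\ref{Prop:Env} and Lemma~\ref{Lemma:Event}(c), the hypotheses of Lemma~\ref{Lemma:Shell} in the Appendix hold with $y=1$.

Fix $\gamma\in(0,(d-1)/(d+1))$. The shell $0\leq\|x\|-b-\gamma w\log n\leq w$ has probability $n^{-2/(d+1)-\gamma-o(1)}$, so it contains an observation with probability tending to one. Since $w/h=n^{-o(1)}$, Lemma~\ref{Lemma:Shell} provides a set of volume at least $n^{-1-o(1)}$ on which $\fh\geq n^{-o(1)}$ and $f_0\leq Cn^{-\gamma}$. On this set $R\geq n^{\gamma-o(1)}$ and $\Psi(R)\geq R^\alpha/2$. Hence
\[
I_\alpha(\fh,f_0)\geq n^{\gamma(\alpha-1)-1-o(1)}.
\]
It remains to take $\gamma$ close to $(d-1)/(d+1)$.

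(d) Take $b=1$ and $y=h=C(n^{-1}\log n)^{2/(d+3)}$ with $C$ large. A cap of height $h$ has probability of order $h^{(d+3)/2}$, so $B_{1-h}\subseteq\Delta_r$. Proposition~\ref{Prop:Env} gives $\fh\geq ch$ on $B_{1-h}$ and $\fh(x)\leq C\max(h,1-\|x\|)$ everywhere, so Lemma~\ref{Lemma:Shell} applies. Let $w=n^{-1/2}\log n$, which is less than $h$ for large $n$. With probability tending to one, some observation has norm at least $1-w$, and $f_0\leq Cw$ on the set that the lemma provides. Therefore
\[
1+I_\alpha(\fh,f_0)\geq n^{-o(1)}h^\alpha w^{1-\alpha}(w/h)^dh^{(d+1)/2}=n^{-1-o(1)}(h/w)^{\alpha-1-d}.
\]
The result follows because $h/w=n^{(d-1)/(2d+6)+o(1)}$.
\end{proof}

Finally, we drop the assumption of log-concavity. The conditions of \citet{CS2010} are that $f_0$ has a finite mean, that $\int f_0\log_+f_0<\infty$, and that its support has non-empty interior. Under these conditions, \eqref{Eq:Var} gives $\int\fh\log(\fh/f^*)\leq P_n\log(\fh/f^*)$. The right-hand side tends to zero almost surely, by the strong law and the continuity of the maximised log-likelihood in Wasserstein distance \citep[Theorem~2.15]{DSS2011}. Convergence at order one thus survives misspecification. No higher order does, even on the line.

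\begin{prop}
\label{Prop:Mis}
There is a bounded density $f_0$ on $\R$, with moments of all orders and with support of non-empty interior, such that for every $\alpha>1$,
\[
\limsup_{n\rightarrow\infty}\mathbb{P}\{I_\alpha(\fh,f^*)>1\}>0.
\]
\end{prop}

\begin{proof}
Let $s_0$ be large and $s_k=\exp\exp(s_0+\cdots+s_{k-1})$. Let $f^*$ be the density on $[0,\infty)$ whose logarithm is continuous there, with slope $-s_k$ on $[k,k+1]$. Then $y_k=f^*(k)$ equals $y_0/\log s_k$ for $k\geq1$. On $[k,k+1)$, set
\[
f_0=u_k\one_{[k,k+1/(2s_k)]}+v_k\one_{[k+1/2,k+1)},
\]
where $u_k,v_k$ give $f_0$ the same mass and mean as $f^*$ on this interval. Solving the two linear equations shows that $u_k/y_k$ and $v_ks_k^2/y_k$ depend only on $s_k$, and that both tend to $2$ as $s_k\rightarrow\infty$. For large $s_0$, the function $f_0-f^*$ therefore has sign pattern $+,-,+$ on each interval. Subtracting from a concave $\psi$ its affine interpolant at the two sign changes gives $\int_k^{k+1}\psi f_0\leq\int_k^{k+1}\psi f^*$, with equality for affine $\psi$. Hence, for any log-concave density $f$,
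\[
\int f_0\log f\leq\int f^*\log f\leq\int f^*\log f^*=\int f_0\log f^*,
\]
so $f^*$ is the projection of $f_0$.

Fix $\lambda>0$, write $s=s_k$ and $y=y_k$, and let $n=\lfloor\lambda s^2/y\rfloor$. With probability tending to $\lambda e^{-\lambda}$ as $k\rightarrow\infty$, exactly one observation exceeds $k+1/2$. Work on this event. Let the last affine piece of $\ph$ have slope $-\sigma$ and left endpoint $\tau$. Since $\tau$ is an observation \citep{DR2009}, we have $\tau\leq k+1/(2s)$. The function $\ph+t(\cdot-\tau)_+$ is concave for small $t>0$. If $\sigma>0$, then~\eqref{Eq:Var} gives
\begin{equation}
\label{Eq:Slope}
\frac{1}{3n}\leq P_n(\cdot-\tau)_+\leq\Ph(\cdot-\tau)_+\leq\frac{\fh(\tau)}{\sigma^2}.
\end{equation}

Put $\eta=1/(10s_{k-1})$. Because $f_0$ has a finite variance, \citet[Theorem~5]{BS2021} gives $\int|\fh-f^*|=O_p(n^{-c})$ for some $c>0$, and this is $o_p(y\eta)$. With probability tending to one, there are therefore points
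\[
x_1\in[k-4\eta,k-3\eta],\qquad x_2\in[k-2\eta,k-\eta],\qquad x_3\in[k-\eta/2,k]
\]
at which $|\ph-\log f^*|\leq1/30$. Then $\fh(x_1)>\fh(x_2)$, so $\fh\leq\fh(x_2)\leq2y$ to the right of $x_2$. If $\tau\geq x_2$, then~\eqref{Eq:Slope} gives $\sigma\leq(6\lambda)^{1/2}s$. If $\tau<x_2$, then comparing $x_2$ with $x_3$ gives $\sigma\leq1/\eta=o(s)$.

In either case, for large $k$ we have $\fh\geq(y/2)\exp\{-(6\lambda)^{1/2}s\}$ on $[k+1/3,k+1/2]$. As $f^*\leq ye^{-s/3}$ there,
\[
1+I_\alpha(\fh,f^*)\geq\frac{y}{6\cdot2^\alpha}\exp\Bigl[s\Bigl\{\frac{\alpha-1}{3}-\alpha(6\lambda)^{1/2}\Bigr\}\Bigr].
\]
This tends to infinity if $\lambda$ is small enough.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{Lemma:Poly}]
Normalise so that $F\one_A$ is an isotropic density. By~\eqref{Eq:Iso}, $B_c\subseteq A$, so the gauge $p$ of $A$ is $C$-Lipschitz. Let $\eta=c\delta$. At each point of an $\eta$-net of the unit sphere with at most $C\eta^{-(m-1)}$ points, choose a linear minorant of $p$ that touches it there. Let $p^+$ be the maximum of these functions and zero. Then $p^+(x)\leq p(x)<p^+(x)+C'\eta\|x\|$ for $x\neq0$, with $C'$ depending only on $m$. The sets
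\[
A^+=\{p^+\leq1\},\qquad A^-=\{x:p^+(x)+C'\eta\|x\|_1\leq1\}
\]
satisfy the required inclusions and the bound on the number of halfspaces.

If $x\in A^+$ and $\lambda=1+C'\eta\|x\|$, then $x/\lambda\in A$. By concavity and~\eqref{Eq:Iso},
\[
\log F(x)\leq\log F(0)+\lambda\{\log F(x/\lambda)-\log F(0)\}\leq C\lambda-c\|x\|\leq C-c\|x\|/2
\]
for small $\eta$. On a ray $\{t\theta:t>0\}$ with $\|\theta\|=1$, membership of $A^+\setminus A^-$ confines $1/t$ to an interval of length at most $C\eta$. Since $t^{m+1}e^{-ct/2}$ is bounded, integrating in polar coordinates with respect to $1/t$ gives $\int_{A^+\setminus A^-}F\leq C\eta\leq\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lemma:Event}]
Let $T=9\log n$. Call $(\tau\wedge\ell)_+$ a \emph{ramp} if $\ell$ is affine and $\tau\in[0,T]$. A ramp has the form $\omega(\theta^\top x)$, with $\|\theta\|=1$ and $\omega$ non-decreasing. For $\xi\in(0,1)$, the restriction of $\omega$ to $[-2/\xi,2/\xi]$ is specified by two breakpoints and two values. Round $\theta$ to a $\xi^2$-net, and move these four numbers outwards to a grid of mesh $\xi$. This gives at most $(CT/\xi)^C$ brackets, which on $B_{1/\xi}$ lie between $\omega(\theta^\top x-3\xi)-\xi$ and $\omega(\theta^\top x+3\xi)+\xi$. Outside that ball use the bracket $[0,T]$. The one-dimensional marginal densities of $P_0$ are at most $C$, so each bracket has $L_1(P_0)$-width at most $CT\xi$. The ramps are thus covered by $n^C$ brackets with values in $[0,T]$ and width at most $e^{-T}/n$. Minima of $k$ ramps are covered by $n^{Ck}$ brackets of width at most $ke^{-T}/n$.

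For fixed bounded $v$, Markov's inequality applied to $e^{nP_nv}$ gives
\[
\mathbb{P}\{P_nv>P_0(e^v-1)+z/n\}\leq e^{-z}.
\]
Apply this with $z=Ck\log n$ to the upper brackets and to the negatives of the lower brackets, and sum over $k$. With probability at least $1-n^{-3}$, every minimum $u$ of $k$ ramps satisfies
\begin{equation}
\label{Eq:Ramp}
P_n(\pm u)\leq P_0(e^{\pm u}-1)+Ck\rho,
\end{equation}
simultaneously for all $k$. By passing to bounded pointwise limits, we may count $\tau\one_H$ as a ramp for any closed halfspace $H$.

(a) If $A$ is an intersection of $k$ closed halfspaces, then $u=\delta\one_A$ gives $|P_n(A)-P_0(A)|\leq\delta P_0(A)+Ck\rho/\delta$. Lemma~\ref{Lemma:Poly} extends this to convex sets of positive probability, after $\delta$ is reduced by a constant factor. If $P_0(A)=0$, then $A\cap O$ lies in a hyperplane, and almost surely no hyperplane contains more than $d$ observations.

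(b) Apply Lemma~\ref{Lemma:Poly} to $A=\{(x,t):t\leq g(x)\}$ and $F(x,t)=f_0(x)e^t\one_{\{t\geq0\}}$, for which $\int_AF=P_0(e^{g_+}-1)$. Each halfspace defining $A^+$ has the form $\{t\leq\ell(x)\}$ or $H\times\R$. Let $u$ be the minimum of $T$ and the corresponding ramps $(T\wedge\ell)_+$ and $T\one_H$. Then $u\geq g_+$ and $P_0(e^u-1)\leq\int_{A^+}F$, so~\eqref{Eq:Ramp} gives the result.

(c) By~\eqref{Eq:Iso}, $P_0(f_0\leq n^{-8})\leq n^{-4}\int f_0^{1/2}\leq Cn^{-4}$. Outside an event of probability $Cn^{-3}$, we therefore have $\phi_0\geq-8\log n$ at every observation, and hence on $\hull$.

Let $M=\max\ph$. Taking $\psi=0$ and $\psi=2\ph$ in~\eqref{Eq:Var} gives $P_n(M-\ph)=\Ph(M-\ph)$. The right-hand side is affine invariant, so it is at most $C$ by~\eqref{Eq:Iso}. The convex set $\{\ph\geq M-2C\}$ thus contains at least half of the observations. By (a), its $P_0$-probability is at least $1/5$ for large $n$. Its volume is at most $e^{2C-M}$ and $f_0$ is bounded by a constant, so $M$ is bounded by a constant too.
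\end{proof}

The last lemma supplies the lower bounds in Theorem~\ref{Thm:Main}. It says that the estimator cannot fall by a power of $n$ across a thin shell.

\begin{lemma}
\label{Lemma:Shell}
Let $d\geq2$. Along a sequence of sample sizes $n$, let $b\geq1$ be bounded, and let $h\rightarrow0$ and $y\in[1/n,1]$ satisfy $nyh^{(d+1)/2}=o(\log^2n)$. Suppose that $\hull\subseteq B_{b+h}$, that $\sup\fh=O(1)$, that $\fh\geq yn^{-o(1)}$ on $B_{b-h}$, and that $\fh=O(y)$ outside $B_{b-Kh}$ for every fixed $K$. Then $\fh\geq yn^{-o(1)}$ on $\hull$. Moreover, if $w\in(0,h]$ and $x$ is an observation with $\|x\|\geq b-h$, then
\[
\mu\bigl(\{u\in\hull:\|u\|\geq\|x\|-3w\}\bigr)\geq c(w/h)^dh^{(d+1)/2}.
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$, let $T=\eta\log n$, and allow constants to depend on $\eta$ and on the constants in the hypotheses. Suppose that $\ph(x)<\log y-2T$ at an observation $x$. Let $\tilde\phi$ be the least concave majorant of $\ph$ with $\tilde\phi(x)=\log y-T$. Its hypograph is a convex hull with one added point, so it can be computed separately on each ray from $x$ into $\hull$. On such a ray, $\tilde\phi$ is affine on a segment $[x,z]$ and agrees with $\ph$ from $z$ onwards. Let $W$ be the union of these segments.

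On the initial fraction $\eta/6$ of each segment, $\ph\leq\tilde\phi\leq\log y-T/2$ for large $n$. This part of the segment therefore lies in the shell $B_{b+h}\setminus B_{b-h}$, and so has length at most $Ch^{1/2}$. The part of the shell within this distance of $x$ has volume at most $Ch^{(d+1)/2}$, whence $\mu(W)\leq Ch^{(d+1)/2}$. Convexity of the norm also gives $\|z\|>b-12h/\eta$, so $\fh(z)\leq Cy$. In polar coordinates about $x$,
\[
\int_We^{\tilde\phi}\leq Cy\mu(W)\int_0^1e^{-(1-s)T}\,ds\leq\frac{Cyh^{(d+1)/2}}{T}.
\]
It follows that $L(\tilde\phi)-L(\ph)\geq T/n-Cyh^{(d+1)/2}/T>0$ for large $n$, contradicting maximality. Thus $\fh\geq yn^{-2\eta}$ at every observation, and by log-concavity on $\hull$. As $\eta$ was arbitrary, the first assertion follows.

For the second, consider the $(d-1)$-dimensional disc of radius $h^{1/2}$ that is orthogonal to $x$ and centred at $(b-2h)x/\|x\|$. For small $h$ it lies in $B_{b-h}\subseteq\hull$. The cone over this disc with apex $x$ has height between $h$ and $3h$. Shrinking it towards $x$ by the factor $w/h$ gives a set with the required properties.
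\end{proof}

\end{document}
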